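\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\Pi_\alpha}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Bet}{Beta}

\title[Poincar\'e inequalities for Liouville distributions]{Poincar\'e inequalities for multivariate Liouville distributions: arbitrary coordinate weights and optimal constants}
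\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that weighted Poincar\'e inequalities for the Beta marginals of a Dirichlet distribution tensorize up to a factor $2$, for all positive parameters and all continuous positive weights. The factor cannot be lowered in any dimension. For a multivariate Liouville distribution on $\Rp^n$ with continuous density, this reduces to dimension one, within a factor $2$, the computation of the Poincar\'e constant of a weight built from one radial weight and $n$ freely chosen coordinate weights. For linear coordinate weights, the case treated by Heredia, we find the exact constant and remove an integrability assumption. A second inequality, with diagonal weights, holds when any $n-1$ of the parameters have sum greater than one. The same method shows that the Poincar\'e constant of an isotropic simplex is smaller than $4$ and tends to $4$ with the dimension.
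\end{abstract}

\maketitle

\section{Introduction}

A weighted Poincar\'e inequality bounds the variance of a function by the mean of a quadratic form in its gradient. For product measures and coordinate-wise weights the question is one-dimensional: each variable may receive whichever weight suits its own law, and the optimal constant is the largest of the one-dimensional constants. This freedom is useful in Global Sensitivity Analysis (GSA), where weights are fitted to a model in order to sharpen bounds on Sobol indices \cite{HJR}. It is usually lost when the variables are dependent.

A basic family of dependent laws is that of the multivariate Liouville distributions. Their densities on $\Rp^n=(0,\infty)^n$ are proportional to $g(s)\prod_i x_i^{\alpha_i-1}$, where $s=\sum_i x_i$. Write $\theta=\sum_i\alpha_i$, and suppose that the law $\mu_S$ of $s$ satisfies a Poincar\'e inequality with weight $w_S$ and constant $C_S$. Adapting an argument used for spherically symmetric measures \cite{Bobkov,BJM}, Heredia \cite[Theorem 3.1]{Heredia} proved that such a distribution $\mu$ satisfies
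\begin{equation}\label{eq:heredia}
\Var_\mu(f)\le \max\Big(C_S,\frac K\theta\Big)\int w_S(s)\sum_{i=1}^n \frac{x_i}{s}\,(\partial_i f)^2\,d\mu,
\qquad K=\int\frac{s^2}{w_S(s)}\,d\mu_S .
\end{equation}
The radial weight is free here, but the coordinate weights $x_i/s$ are not. They are imposed by the Wright--Fisher operator, whose spectrum is known \cite{Shimakura}. Moreover the constant is only an upper bound, and the inequality says nothing when $K=\infty$.

Other results concern particular measures or particular weights. For linear coordinate weights, exact constants were found by Feng, Miclo and Wang \cite{FMW} for the Dirichlet distribution. After the substitution $x_i=y_i^2$, those of Lam, Lodha, Lu and Sengupta \cite{LLLS} cover generalized Gamma profiles $g$ with half-integer parameters. For the Euclidean gradient, Barthe and Wolff \cite{BW} determined the order of the constant for symmetric Dirichlet distributions with parameter at least one, and Huet \cite{Huet} treated log-concave densities depending on an $\ell_p$ norm. The recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture gives this order for every log-concave measure; see \cite{BKL} and the references there. Weights such as $x_i^2$ appear, under convexity assumptions on the potential, in the work of Klartag \cite{Klartag} and of Kolesnikov and Milman \cite{KM}.

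Our purpose is to recover for Liouville distributions the freedom of the product case. The main step is the following statement about the Dirichlet distribution $\Dir$ and its marginals $\beta_1,\dots,\beta_n$. For all positive parameters and all continuous positive weights $w_i$ with finite Poincar\'e constants $C_P(\beta_i,w_i)$,
\begin{equation}\label{eq:intro}
\Var_{\Dir}(F)\le 2\sum_{i=1}^n C_P(\beta_i,w_i)\int w_i(t_i)\,(\partial_iF)^2\,d\Dir .
\end{equation}
No convexity is assumed. To our knowledge \eqref{eq:intro} is new, even with a larger universal constant. Its proof follows the $L^2$ duality method (see for instance \cite{BCE}), with Bochner's formula replaced by an estimate on second derivatives along the lines through the vertices of the simplex. The factor $2$ is reminiscent of the one in the entropy inequality of Carlen, Lieb and Loss on the sphere \cite{CLL}, which we do not use.

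The paper is organized as follows. Section \ref{sec:prelim} collects known tools; densities and weights are assumed continuous throughout. Section \ref{sec:main} contains the main results. After proving \eqref{eq:intro}, we consider in Theorem \ref{thm:main} a Liouville distribution and a weight built from $w_S$ and $w_1,\dots,w_n$. We determine its Poincar\'e constant within a factor $2$ in terms of one-dimensional quantities, and we determine it exactly for the weight of \eqref{eq:heredia}. In particular, that weight is admissible if and only if $C_S<\infty$, whatever the value of $K$. Theorem \ref{thm:diag} gives diagonal weights when $\theta-\alpha_i>1$ for all $i$. It avoids the factor $2$, at the price of lowering one parameter of each Beta marginal by one. Under this condition and for log-concave $g$, it yields the weights $x_i^2$ with sharp constants, including for parameters $\alpha_i\le1$. If in addition $\theta\ge2\max(1,\alpha_1,\dots,\alpha_n)+4$, we obtain the order of the classical Poincar\'e constant. The section ends with examples, among them the simplex.

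Section \ref{sec:copula} transfers \eqref{eq:intro} to measures with a Dirichlet copula and states the consequence for GSA. The one-dimensional estimates used in the corollaries are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\mu$ be a probability measure with a continuous positive density on a connected open set $\Omega$. A \emph{weight} is a continuous map $W$ from $\Omega$ to the symmetric positive definite matrices, and $\norm{\xi}_W^2=\langle W\xi,\xi\rangle$. We denote by $C_P(\mu,W)\in(0,\infty]$ the smallest $C$ such that
\[
\Var_\mu(f)\le C\int_\Omega\norm{\nabla f}_W^2\,d\mu
\]
for all weakly differentiable $f\in L^2(\mu)$, and we write $C_P(\mu)$ when $W$ is the identity. The density and the weight are locally bounded above and below, so by the Meyers--Serrin argument it is enough to test functions that are smooth in $\Omega$. No boundary condition is imposed.

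In dimension one we use the classical dual form of the inequality. If $\nu$ has a smooth positive density $\rho$ on an open interval, set $\delta_\nu U=(\rho U)'/\rho$.

\begin{lemma}\label{lem:dual}
For any weight $\omega$, the constant $C_P(\nu,\omega)$ is the smallest $C$ such that
\begin{equation}\label{eq:dual}
\int\frac{U^2}{\omega}\,d\nu\le C\int(\delta_\nu U)^2\,d\nu
\end{equation}
for all smooth compactly supported $U$. When it is finite, \eqref{eq:dual} holds with this constant for every smooth $U$ such that $\delta_\nu U\in L^2(\nu)$ and $\rho U$ tends to zero at both ends of the interval.
\end{lemma}

\begin{proof}
Let $U$ be as in the last sentence. Take a continuous compactly supported $\chi$ with $0\le\chi\le1$, and let $h$ be the centered primitive of $\chi U/\omega$. Since $h$ is bounded,
\[
\int\frac{\chi U^2}{\omega}\,d\nu=-\int h\,\delta_\nu U\,d\nu
\le\Big(C_P(\nu,\omega)\int\frac{\chi U^2}{\omega}\,d\nu\Big)^{1/2}\norm{\delta_\nu U}_{L^2(\nu)} .
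\]
Letting $\chi\uparrow1$ gives \eqref{eq:dual}. Conversely, if \eqref{eq:dual} holds for compactly supported $U$, then for every test function $f$,
\[
\Big(\int f\,\delta_\nu U\,d\nu\Big)^2=\Big(\int f'U\,d\nu\Big)^2\le C\int\omega f'^2\,d\nu\int(\delta_\nu U)^2\,d\nu .
\]
The functions $\delta_\nu U$ are exactly the centered smooth compactly supported functions, which are dense among the centered functions of $L^2(\nu)$.
\end{proof}

As $1/\min(\omega_1,\omega_2)\le1/\omega_1+1/\omega_2$, the lemma implies
\begin{equation}\label{eq:min}
C_P(\nu,\min(\omega_1,\omega_2))\le C_P(\nu,\omega_1)+C_P(\nu,\omega_2).
\end{equation}

From now on $n\ge2$, $\alpha\in\Rp^n$ and $\theta=\sum_i\alpha_i$. The Dirichlet distribution $\Dir$ is the probability measure on $\Delta=\{t\in\Rp^n:\sum_it_i=1\}$ with density proportional to $\prod_it_i^{\alpha_i-1}$. The law of $t_i$ is $\beta_i=\Bet(\alpha_i,\theta-\alpha_i)$. To a polynomial $u$ we associate
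\begin{equation}\label{eq:WF}
V_i=t_i\big(\partial_iu-\langle t,\nabla u\rangle\big),\qquad
Lu=\sum_it_i\,\partial_i^2u-\sum_{i,j}t_it_j\,\partial_i\partial_ju+\sum_i(\alpha_i-\theta t_i)\,\partial_iu .
\end{equation}
On $\Delta$ these depend only on the restriction of $u$ to $\Delta$, and $\sum_iV_i=0$. The Wright--Fisher operator $L$ is the divergence of the field $V$ with respect to $\Dir$, so that
\begin{equation}\label{eq:ibp}
-\int F\,Lu\,d\Dir=\int\langle V,\nabla F\rangle\,d\Dir
\end{equation}
for compactly supported $F\in C^1(\Delta)$.

Formula \eqref{eq:ibp} remains valid for every $F\in C^1(\Delta)$ such that $F$ and $\langle V,\nabla F\rangle$ are integrable. To see this, apply it to $F\chi_\veps$, where $\chi_\veps(t)=\prod_i\chi(t_i/\veps)$ and $\chi$ is smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Since $V_i/t_i$ is bounded, $\langle V,\nabla\chi_\veps\rangle$ is bounded uniformly in $\veps$ and tends to zero pointwise. Dominated convergence then applies.

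Finally, by \cite{Shimakura}, $L^2(\Dir)$ has an orthonormal basis of polynomial eigenfunctions of $-L$, which spans all polynomials on $\Delta$. The eigenvalue in degree $k$ is $k(k+\theta-1)$. Hence every centered polynomial is of the form $-Lu$ with $u$ a polynomial, and $\theta$ is the optimal constant in
\begin{equation}\label{eq:shimakura}
\theta\,\Var_{\Dir}(F)\le\int\Big(\sum_it_i(\partial_iF)^2-\langle t,\nabla F\rangle^2\Big)d\Dir .
\end{equation}

\section{Main results: arbitrary coordinate weights for Liouville distributions}\label{sec:main}

Let $I\subset\Rp$ be an open interval and let $g$ be continuous and positive on $I$, with $s^{\theta-1}g(s)$ integrable. For $x\in\Rp^n$ put $s=\sum_ix_i$ and $t=x/s$. The Liouville distribution $\mu$ is the probability measure on $\{x\in\Rp^n:s\in I\}$ with density proportional to
\begin{equation}\label{eq:liouville}
g(s)\prod_{i=1}^nx_i^{\alpha_i-1}.
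\end{equation}
Under $\mu$ the variables $s$ and $t$ are independent. The law of $t$ is $\Dir$, and the law $\mu_S$ of $s$ has density proportional to $s^{\theta-1}g(s)$ on $I$ (see \cite[Section 3]{Heredia}).

We start from this decomposition, as in \cite{Heredia}, but we do not use \eqref{eq:shimakura} for the angular part. Instead we bound each component $V_i$ of the field \eqref{eq:WF} by applying Lemma \ref{lem:dual} on the segments through the vertex $e_i$ of $\Delta$.

Fix $i$ and use the coordinates
\[
r=t_i,\qquad \sigma=1-r,\qquad y=(t_j/\sigma)_{j\ne i}.
\]
By neutrality of the Dirichlet distribution \cite{CM}, $r$ and $y$ are independent, and $y$ is Dirichlet with parameters $(\alpha_j)_{j\neq i}$. When $n=2$, $y$ is constant. For fixed $y$ the point $t$ moves on a segment with constant velocity $(e_i-t)/\sigma$. Therefore
\begin{equation}\label{eq:dr}
\sigma\,\partial_ru=\langle\nabla u,e_i-t\rangle,\qquad
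\sigma^2\partial_r^2u=\langle\Hess(u)(e_i-t),e_i-t\rangle,\qquad
V_i=r\sigma\,\partial_ru .
\end{equation}
We denote the divergence of $V_i$ along this segment by
\[
L_iu=\delta_{\beta_i}V_i=r\sigma\,\partial_r^2u+(\alpha_i-\theta r)\,\partial_ru .
\]
The next lemma is the key estimate. It involves no weight.

\begin{lemma}\label{lem:key}
For every $\alpha\in\Rp^n$ and every polynomial $u$,
\begin{align}
\sum_{i=1}^n\int(1-t_i)\,(L_iu)^2\,d\Dir&\le\int(Lu)^2\,d\Dir,\label{eq:key1}\\
\sum_{i=1}^n\int(L_iu)^2\,d\Dir&\le2\int(Lu)^2\,d\Dir.\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
On $\Delta$ we have $\sum_it_i(e_i-t)(e_i-t)^\top=\diag(t)-tt^\top$ and $\sum_i(\alpha_i-\theta t_i)=0$. With \eqref{eq:dr} this gives
\[
\sum_i(1-t_i)L_iu=Lu,\qquad\text{and hence}\qquad\sum_i\big((1-t_i)L_iu+t_iLu\big)=2Lu .
\]
It is thus enough to prove, for each fixed $i$, that
\begin{align}
\int\sigma\,L_iu\,Lu\,d\Dir&\ge\int\sigma\,(L_iu)^2\,d\Dir,\label{eq:single1}\\
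\int(\sigma L_iu+rLu)\,Lu\,d\Dir&\ge\int(L_iu)^2\,d\Dir.\label{eq:single2}
\end{align}

Write $a=\alpha_i$ and $b=\theta-\alpha_i$, and let $L'$ be the Wright--Fisher operator in the variable $y$. The quadratic form associated with $L$ splits as
\[
\sum_jt_j(\partial_ju)^2-\langle t,\nabla u\rangle^2
=r\sigma(\partial_ru)^2+\frac1\sigma\Big(\sum_{j\ne i}y_j(\partial_{y_j}u)^2-\langle y,\nabla_yu\rangle^2\Big).
\]
Since $\Dir$ is a product measure in $(r,y)$, it follows that $L=L_i+\sigma^{-1}L'$.

Expand $u=\sum_k\varphi_k(r)Y_k(y)$ in an orthonormal polynomial eigenbasis, with $L'Y_k=-\lambda_kY_k$ and $Y_0=1$. The sum is finite and each $\varphi_k$ is a polynomial. For $k\ne0$ we have $\lambda_k\ge b$. We also have $\varphi_k(1)=0$ for $k\neq0$, because at $r=1$ the function $u$ equals $u(e_i)$ whatever $y$ is. Thus $\varphi_k=\sigma\psi_k$ with $\psi_k$ a polynomial, and
\[
L_iu=\sum_k(L_i\varphi_k)Y_k,\qquad Lu=L_i\varphi_0+\sum_{k\ne0}(L_i\varphi_k-\lambda_k\psi_k)Y_k .
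\]
By orthogonality, \eqref{eq:single1} and \eqref{eq:single2} may be checked separately for each $k$. Both are equalities for $k=0$. Fix $k\neq0$ and drop the index.

The contribution of this mode to the difference between the two sides of \eqref{eq:single1} is
\[
-\lambda\int\varphi\,L_i\varphi\,d\beta_i=\lambda\int r\sigma\,\varphi'^2\,d\beta_i\ge0 .
\]
For \eqref{eq:single2} the contribution is
\begin{equation}\label{eq:mode}
\int\Big[(L_i\varphi-\lambda r\psi)(L_i\varphi-\lambda\psi)-(L_i\varphi)^2\Big]d\beta_i
=\lambda\int\Big[-(1+r)\psi\,L_i\varphi+\lambda r\psi^2\Big]d\beta_i .
\end{equation}
We integrate by parts twice, using $\delta_{\beta_i}(r^2\sigma)=(a+1)r\sigma-br^2$. There are no boundary terms, since $r^a\sigma^b$ vanishes at $0$ and $1$. We get
\begin{align*}
-\int(1+r)\psi\,L_i\varphi\,d\beta_i
&=\int r\sigma\,(\sigma\psi'-\psi)\big((1+r)\psi'+\psi\big)\,d\beta_i\\
&=\int\Big[r\sigma^2(1+r)\psi'^2-r^2\sigma(\psi^2)'-r\sigma\psi^2\Big]d\beta_i\\
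&=\int\Big[r\sigma^2(1+r)\psi'^2+r(a\sigma-br)\psi^2\Big]d\beta_i .
\end{align*}
As $a\sigma-br=\theta\sigma-b$, the quantity \eqref{eq:mode} equals
\[
\lambda\int\Big[r\sigma^2(1+r)\psi'^2+r(\lambda-b+\theta\sigma)\psi^2\Big]d\beta_i ,
\]
which is nonnegative because $\lambda\ge b$.
\end{proof}

Given weights $w_1,\dots,w_n$ on $(0,1)$, we introduce the one-dimensional constants
\begin{equation}\label{eq:CD}
C_i=C_P(\beta_i,w_i),\qquad D_i=C_P\big(\beta_i^-,(1-r)w_i\big),\quad\text{where }\beta_i^-=\Bet(\alpha_i,\theta-\alpha_i-1).
\end{equation}
The constant $D_i$ is defined only when $\theta-\alpha_i>1$. Each part of Lemma \ref{lem:key} leads to a tensorization inequality.

\begin{prop}\label{prop:simplex}
Let $F$ be of class $C^1$ on an open subset of $\R^n$ containing $\Delta$, with $F\in L^2(\Dir)$.
\begin{enumerate}
\item[(a)] If all the $C_i$ are finite, then
\begin{equation}\label{eq:tensor2}
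\Var_{\Dir}(F)\le2\int\min_{c\in\R}\sum_{i=1}^nC_i\,w_i(t_i)\,(\partial_iF-c)^2\,d\Dir .
\end{equation}
For every $n\ge2$, the factor $2$ is the smallest one valid for all parameters and weights.
\item[(b)] If $\theta-\alpha_i>1$ and $D_i<\infty$ for all $i$, then
\begin{equation}\label{eq:tensor1}
\Var_{\Dir}(F)+\frac1{\theta-1}\Big(\int\langle t,\nabla F\rangle\,d\Dir\Big)^2\le\int\sum_{i=1}^nD_i\,w_i(t_i)\,(\partial_iF)^2\,d\Dir
\end{equation}
whenever the right-hand side is finite.
\end{enumerate}
\end{prop}

\begin{proof}
Let $h$ be a centered polynomial, let $u$ be a polynomial with $-Lu=h$, and let $V$ be as in \eqref{eq:WF}. Below, $\norm{h}$ is the norm in $L^2(\Dir)$.

(a) For fixed $y$, $V_i$ is a polynomial in $r$ that vanishes at $0$ and $1$. We may therefore apply Lemma \ref{lem:dual} and integrate in $y$. Together with \eqref{eq:key2}, this gives
\[
\sum_i\int\frac{V_i^2}{C_iw_i(t_i)}\,d\Dir\le\sum_i\int(L_iu)^2\,d\Dir\le2\norm{h}^2 .
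\]
Let $\mathcal E$ be the integral in \eqref{eq:tensor2}, which we may assume finite, and let $c(t)$ attain the minimum. Since $\sum_iV_i=0$, we have $\langle V,\nabla F\rangle=\sum_iV_i(\partial_iF-c(t))$. By Cauchy--Schwarz this function is integrable, and by \eqref{eq:ibp}
\[
\int Fh\,d\Dir=\int\langle V,\nabla F\rangle\,d\Dir\le\sqrt{2\mathcal E}\,\norm{h}.
\]
Inequality \eqref{eq:tensor2} follows from the density of polynomials in $L^2(\Dir)$.

For optimality take $w_i(r)=r(1-r)$, so that $C_i=1/\theta$ by the case $n=2$ of \eqref{eq:shimakura}. Let $\alpha_1=\alpha_2=p\theta$ and $F=t_1-t_2$. Choosing $c=0$, we find
\[
\Var_{\Dir}(F)=\frac{2p}{\theta+1},\qquad\mathcal E\le\frac{2p(1-p)}{\theta+1}.
\]
The ratio is at least $1/(1-p)$. One has $p=1/2$ if $n=2$, and $p$ can be arbitrarily close to $1/2$ if $n\ge3$.

(b) Let $c\in\R$ and $U_i=V_i+ct_i$. For fixed $y$ this is a polynomial in $r$ that vanishes at $0$. We apply Lemma \ref{lem:dual} to the measure $\beta_i^-$, the weight $\sigma w_i$ and the function $\sigma U_i$. The boundary condition at $r=1$ holds because $\theta-\alpha_i>1$. Since $d\beta_i$ is proportional to $\sigma\,d\beta_i^-$, we have $\delta_{\beta_i^-}(\sigma U_i)=\sigma\,\delta_{\beta_i}U_i$, which is a polynomial. The lemma gives
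\[
\int\frac{U_i^2}{D_iw_i}\,d\beta_i\le\int\sigma\,(\delta_{\beta_i}U_i)^2\,d\beta_i .
\]
Put $\ell(r)=\sigma\,\delta_{\beta_i}(r)=\alpha_i-(\theta-1)r$. Expanding the square and integrating by parts, we see that the right-hand side equals
\[
\int\sigma(L_iu)^2\,d\beta_i+\int\ell\;\delta_{\beta_i}(2cV_i+c^2r)\,d\beta_i
=\int\sigma(L_iu)^2\,d\beta_i+(\theta-1)\int(2cV_i+c^2r)\,d\beta_i .
\]
Now integrate in $y$ and sum over $i$. The cross terms cancel because $\sum_iV_i=0$, and \eqref{eq:key1} yields
\begin{equation}\label{eq:flux}
\sum_i\int\frac{(V_i+ct_i)^2}{D_iw_i(t_i)}\,d\Dir\le\norm{h}^2+(\theta-1)c^2 .
\end{equation}
Let $\mathcal E$ now denote the right-hand side of \eqref{eq:tensor1}. The cases $c=0$ and $u=0$ of \eqref{eq:flux} show that $\langle V,\nabla F\rangle$ and $\langle t,\nabla F\rangle$ are integrable. Hence, by \eqref{eq:ibp} and Cauchy--Schwarz,
\[
\int Fh\,d\Dir+c\int\langle t,\nabla F\rangle\,d\Dir=\int\langle U,\nabla F\rangle\,d\Dir\le\sqrt{\mathcal E}\,\big(\norm{h}^2+(\theta-1)c^2\big)^{1/2}.
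\]
Optimizing over $h$ and $c$ proves \eqref{eq:tensor1}.
\end{proof}

We come to Liouville distributions. For a weight $w_S$ on $I$ and weights $w_1,\dots,w_n$ on $(0,1)$, define a weight $W$ by
\begin{equation}\label{eq:W}
\norm{\xi}_{W(x)}^2=w_S(s)\big(\langle t,\xi\rangle^2+Q_w(t,\xi)\big),\qquad
Q_w(t,\xi)=\min_{c\in\R}\sum_{i=1}^nw_i(t_i)(\xi_i-c)^2 .
\end{equation}
This quadratic form is positive definite, since $Q_w(t,\xi)$ vanishes only when all the $\xi_i$ are equal. For $\lambda>0$, let
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda)=\inf\Big\{\int_Iw_S(s)\Big(\varphi'(s)^2+\frac{\lambda}{s^2}\,\varphi(s)^2\Big)d\mu_S\;:\;\int_I\varphi^2\,d\mu_S=1\Big\},
\end{equation}
where $\varphi$ ranges over locally absolutely continuous functions. This is the ground state energy of a one-dimensional Schr\"odinger operator. Our main result is the following.

\begin{theorem}\label{thm:main}
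Let $\mu$ be the Liouville distribution \eqref{eq:liouville}, with $n\ge2$ and $\alpha\in\Rp^n$, and let $W$ be given by \eqref{eq:W}. Assume that $M=\max_iC_P(\beta_i,w_i)$ is finite. Put $C_S=C_P(\mu_S,w_S)$ and $K=\int_Is^2/w_S(s)\,d\mu_S$, both possibly infinite. There is a number $\lambda_w$, depending only on $\alpha$ and $w_1,\dots,w_n$, such that
\begin{equation}\label{eq:main}
C_P(\mu,W)=\max\Big(C_S,\frac1{\Lambda(\lambda_w)}\Big)\qquad\text{and}\qquad\frac1{2M}\le\lambda_w\le\frac1M .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $C_0\le C_P(\mu,W)\le2C_0$, where $C_0=\max(C_S,1/\Lambda(1/M))$.
\item[(ii)] $C_P(\mu,W)\le\max(C_S,K/\lambda_w)\le\max(C_S,2KM)$.
\item[(iii)] $C_P(\mu,W)$ is finite if and only if $C_S$ is finite.
\item[(iv)] If $w_i(r)=r$ for all $i$, then $W=w_S(s)\diag(x_i/s)$ and $\lambda_w=\theta$. The optimal constant for the weight of \eqref{eq:heredia} is therefore $\max(C_S,1/\Lambda(\theta))$.
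\end{enumerate}
\end{theorem}

\begin{proof}
For a function $H$ on $\Delta$, the quantity $Q_w(t,\nabla H)$ does not depend on how $H$ is extended off $\Delta$. Define
\[
\lambda_w=\inf\Big\{\int Q_w(t,\nabla H)\,d\Dir:\ H\in C^1(\Delta),\ \int H\,d\Dir=0,\ \int H^2\,d\Dir=1\Big\}.
\]
Proposition \ref{prop:simplex}(a) gives $\lambda_w\ge1/(2M)$. For $H=h(t_i)$ we have $Q_w(t,\nabla H)\le w_i(t_i)h'(t_i)^2$, whence $\lambda_w\le1/M$.

Let $f\in L^2(\mu)$ be smooth with finite energy, and put $F(s,t)=f(st)$. Then $\partial_sF=\langle t,\nabla f\rangle$ and $\nabla_tF=s\nabla f$, so that
\begin{equation}\label{eq:energy}
\int\norm{\nabla f}_W^2\,d\mu=\int_I\int_\Delta w_S(s)\Big((\partial_sF)^2+\frac{Q_w(t,\nabla_tF)}{s^2}\Big)d\Dir\,d\mu_S .
\end{equation}
Introduce the conditional mean and standard deviation
\[
m(s)=\int F(s,t)\,d\Dir(t),\qquad v(s)=\norm{F(s,\cdot)-m(s)}_{L^2(\Dir)} .
\]
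On compact subsets of $I$, both $w_S$ and the density of $\mu_S$ are bounded below. Hence $s\mapsto F(s,\cdot)$ is locally absolutely continuous with values in $L^2(\Dir)$. It follows that $m$ and $v$ are locally absolutely continuous, with $|v'|\le\norm{\partial_sF-m'}_{L^2(\Dir)}$ almost everywhere. Thus
\begin{equation}\label{eq:mv}
\Var_\mu(f)=\Var_{\mu_S}(m)+\int v^2\,d\mu_S,\qquad m'^2+v'^2\le\int(\partial_sF)^2\,d\Dir .
\end{equation}
By \eqref{eq:mv} and the definition of $\lambda_w$, the energy \eqref{eq:energy} is at least
\[
\int w_S\,m'^2\,d\mu_S+\int w_S\Big(v'^2+\frac{\lambda_w}{s^2}v^2\Big)d\mu_S
\ge\frac{\Var_{\mu_S}(m)}{C_S}+\Lambda(\lambda_w)\int v^2\,d\mu_S .
\]
This proves that $C_P(\mu,W)\le\max(C_S,1/\Lambda(\lambda_w))$.

Conversely, functions of $s$ alone give $C_P(\mu,W)\ge C_S$. Next take $f=\varphi(s)H(t)$, where $\varphi$ is normalized and has finite energy in \eqref{eq:Lambda}, and $H$ is as in the definition of $\lambda_w$. Then $\Var_\mu(f)=1$, and \eqref{eq:energy} is the integral in \eqref{eq:Lambda} with $\lambda=\int Q_w(t,\nabla H)\,d\Dir$. Taking the infimum over $H$ and then over $\varphi$ gives $C_P(\mu,W)\ge1/\Lambda(\lambda_w)$. This establishes \eqref{eq:main}.

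The function $\Lambda$ is nondecreasing and satisfies $\Lambda(\lambda/2)\ge\Lambda(\lambda)/2$, which gives (i). For (ii), Cauchy--Schwarz yields
\[
\int\varphi^2\,d\mu_S=\Var_{\mu_S}(\varphi)+\Big(\int\varphi\,d\mu_S\Big)^2\le C_S\int w_S\,\varphi'^2\,d\mu_S+K\int\frac{w_S}{s^2}\,\varphi^2\,d\mu_S ,
\]
so that $1/\Lambda(\lambda)\le\max(C_S,K/\lambda)$.

For (iii), choose $k<\infty$ such that $B=\{s\in I:s^2/w_S(s)\le k\}$ has $\mu_S(B)\ge1/2$. Let $\bar\varphi$ be the mean of $\varphi$. Integrating $\bar\varphi^2\le2(\varphi-\bar\varphi)^2+2\varphi^2$ over $B$, we obtain
\[
\int\varphi^2\,d\mu_S\le5\Var_{\mu_S}(\varphi)+4\int_B\varphi^2\,d\mu_S .
\]
Hence $1/\Lambda(\lambda)\le\max(5C_S,4k/\lambda)$, which is finite when $C_S$ is.

Finally, if $w_i(r)=r$, then $M\le1/\theta$ and $Q_w(t,\xi)=\sum_it_i\xi_i^2-\langle t,\xi\rangle^2$. So (iv) follows from the optimality of \eqref{eq:shimakura}.
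\end{proof}

Parts (ii) and (iv) together contain \eqref{eq:heredia}. When $C_S$ and $K$ are finite, applying (ii) to the weights $2KC_iw_i/C_S$ gives the explicit inequality
\begin{equation}\label{eq:explicit}
\Var_\mu(f)\le\int w_S(s)\Big(C_S\,\langle t,\nabla f\rangle^2+2K\min_{c\in\R}\sum_{i=1}^nC_i\,w_i(t_i)(\partial_if-c)^2\Big)d\mu .
\end{equation}

The weight \eqref{eq:W} is in general not diagonal. The second part of Proposition \ref{prop:simplex} provides diagonal weights, because its additional term controls the radial derivative of the conditional mean.

\begin{theorem}\label{thm:diag}
Let $\mu$ be the Liouville distribution \eqref{eq:liouville}, and assume that $\theta-\alpha_i>1$ for all $i$. Let $w_S,w_1,\dots,w_n$ be weights for which $C_S=C_P(\mu_S,w_S)$ and the constants $D_i$ of \eqref{eq:CD} are finite. Then
\begin{equation}\label{eq:diag}
\Var_\mu(f)\le\int\max\big(s^2,(\theta-1)\,C_S\,w_S(s)\big)\sum_{i=1}^nD_i\,w_i\Big(\frac{x_i}s\Big)(\partial_if)^2\,d\mu .
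\end{equation}
\end{theorem}

\begin{proof}
Let $f\in L^2(\mu)$ be smooth with finite right-hand side. Define $F$, $m$ and $v$ as in the previous proof, and set
\[
G(s)=\int\sum_iD_i\,w_i(t_i)\big(\partial_if(st)\big)^2\,d\Dir(t).
\]
This function is locally integrable on $I$. By \eqref{eq:flux} with $u=0$ and Cauchy--Schwarz, we have $\int|\partial_sF|\,d\Dir\le\sqrt{(\theta-1)G(s)}$. Fubini's theorem then shows that $m$ is locally absolutely continuous, with $m'=\int\partial_sF\,d\Dir$. Applying \eqref{eq:tensor1} to $t\mapsto f(st)$ and dividing by $s^2$, we get
\begin{equation}\label{eq:conditional}
\frac{v(s)^2}{s^2}+\frac{m'(s)^2}{\theta-1}\le G(s)\qquad\text{for almost every }s\in I.
\end{equation}
Since $\Var_\mu(f)\le\int(v^2+C_Sw_Sm'^2)\,d\mu_S$, inequality \eqref{eq:diag} follows.
\end{proof}

We now suppose that $g$ is log-concave, and write $R^2=\int s^2\,d\mu_S$. For $\theta>1$, the inequalities of Brascamp--Lieb and Veysseire give
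\begin{equation}\label{eq:radial}
C_P(\mu_S,s^2)\le\frac1{\theta-1},\qquad C_P(\mu_S)\le\frac{R^2}{\theta-1};
\end{equation}
see the proof of \cite[Corollary 3.2]{Heredia}. If $g$ is not smooth or $I\neq\Rp$, one approximates $-\log g$, extended by $+\infty$, by smooth convex functions. The measure $\mu$ itself is not log-concave when some $\alpha_i<1$.

\begin{corollary}\label{cor:logconcave}
Assume that $g$ is log-concave and that $\theta-\alpha_i>1$ for all $i$. For all weights $w_i$ with $D_i<\infty$,
\begin{equation}\label{eq:logconcave}
\Var_\mu(f)\le\int s^2\sum_{i=1}^nD_i\,w_i\Big(\frac{x_i}s\Big)(\partial_if)^2\,d\mu .
\end{equation}
In particular,
\begin{equation}\label{eq:quadratic}
\Var_\mu(f)\le\sum_{i=1}^n\Phi(\alpha_i)\int x_i^2\,(\partial_if)^2\,d\mu,\qquad
\Phi(a)=\begin{cases}4/a^2,&0<a\le2,\\ 1/(a-1),&a\ge2.\end{cases}
\end{equation}
When $g(s)=e^{-s}$ on $\Rp$, none of the constants $\Phi(\alpha_i)$ can be lowered.
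\end{corollary}

\begin{proof}
Inequality \eqref{eq:logconcave} is \eqref{eq:diag} with $w_S=s^2$, combined with \eqref{eq:radial}. For $w_i=r^2$, Lemma \ref{lem:appendix} gives $D_i\le\Phi(\alpha_i)$.

If $g(s)=e^{-s}$, then $x_i$ is Gamma distributed with parameter $a=\alpha_i$. For $f=x_i^\eta$ with $-a/2<\eta<0$,
\[
\frac{\Var_\mu(f)}{\int x_i^2(\partial_if)^2\,d\mu}=\frac1{\eta^2}\Big(1-\frac{\Gamma(a+\eta)^2}{\Gamma(a)\Gamma(a+2\eta)}\Big).
\]
This tends to $4/a^2$ as $\eta\downarrow-a/2$, and equals $1/(a-1)$ for $\eta=-1$ when $a>2$.
\end{proof}

Within its range of parameters, \eqref{eq:logconcave} contains two inequalities that are proved separately in \cite{Heredia}. The choice $w_i=r$ returns the weight $sx_i/(\theta-1)$ of Corollary 3.2 there. Inequality \eqref{eq:quadratic} extends Proposition 3.3 there, which requires every $\alpha_i>1$ and has the constants $1/(\alpha_i-1)$.

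Different weights can also be combined. For $\alpha=(1,\dots,1)$, $n\ge4$ and $g$ log-concave, Lemma \ref{lem:appendix} and \eqref{eq:min} give
\[
\Var_\mu(f)\le8\int\sum_{i=1}^n\min\Big(x_i^2,\frac{s^2}{(n-1)(n-3)}\Big)(\partial_if)^2\,d\mu .
\]
This weight never exceeds $14\,sx_i/(n-1)$. It is much smaller when $x_i/s$ is far from $1/n$, on either side.

We turn to the classical Poincar\'e constant. Put $\bar\alpha=\max(1,\alpha_1,\dots,\alpha_n)$ and, when $\theta>\bar\alpha+2$,
\begin{equation}\label{eq:A}
A=\frac{(\bar\alpha+1)^2}{\bar\alpha\,(\theta-1)(\theta-\bar\alpha-2)} .
\end{equation}

\begin{corollary}\label{cor:classical}
Assume that $g$ is log-concave and $\theta>\bar\alpha+2$. Then
\begin{equation}\label{eq:classical}
C_P(\mu)\le\Big(1+\frac1{\sqrt{\theta-1}}\Big)^4\Big(\sqrt A+\frac2{\theta-1}\Big)^2R^2 .
\end{equation}
If moreover $\theta\ge2\bar\alpha+4$, then
\begin{equation}\label{eq:order}
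\frac14\,\frac{\bar\alpha R^2}{\theta^2}\le C_P(\mu)\le170\,\frac{\bar\alpha R^2}{\theta^2}.
\end{equation}
\end{corollary}

\begin{proof}
Write $N=\theta-1$ and $\veps=N^{-1/2}$. Norms of functions of $s$ are taken in $L^2(\mu_S)$. We first prove a Hardy-type inequality for $\mu_S$.

The density $\rho$ of $\mu_S$ is log-concave. Extended by continuity to the closure of $I$, it attains its maximum at some $s_0>0$. Put $\psi(s)=1-s_0/s$. The function $-\rho'/\rho+N/s=-g'/g$ is nondecreasing, while $-\rho'/\rho$ is nonpositive to the left of $s_0$ and nonnegative to its right. Consequently $-\psi\rho'/\rho\ge N\psi^2/s_0$ almost everywhere on $I$. If $\varphi$, $\varphi/s$ and $\varphi'$ belong to $L^2(\mu_S)$, integration by parts gives
\begin{equation}\label{eq:hardy0}
N\norm{\psi\varphi}^2\le s_0\int(\psi\varphi^2)'\,d\mu_S=2s_0\int\psi\varphi\varphi'\,d\mu_S+s_0^2\norm{\varphi/s}^2 .
\end{equation}
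Here the boundary term at an endpoint different from $s_0$ has the favourable sign. If $s_0$ is an endpoint, the corresponding term vanishes, because $\varphi$ is bounded near $s_0$ and $\psi(s_0)=0$.

Taking $\varphi(s)=s$ gives $N\norm{s-s_0}^2\le2s_0R-s_0^2\le R^2$, so $s_0\le(1+\veps)R$. For general $\varphi$, we use Cauchy--Schwarz in \eqref{eq:hardy0} and solve the resulting quadratic inequality, obtaining $\norm{\psi\varphi}\le2s_0\norm{\varphi'}/N+\veps s_0\norm{\varphi/s}$. Since $\varphi=\psi\varphi+s_0\varphi/s$, it follows that
\begin{equation}\label{eq:hardy}
\norm{\varphi}\le(1+\veps)^2R\,\Big(\norm{\varphi/s}+\frac2N\norm{\varphi'}\Big).
\end{equation}

Now let $f\in L^2(\mu)$ be smooth with $\mathcal E=\int\sum_i(\partial_if)^2\,d\mu<\infty$. For $w_i=1$, Lemma \ref{lem:appendix} gives $D_i\le A$, so \eqref{eq:conditional} yields $\norm{v/s}^2+\norm{m'}^2/N\le A\mathcal E$. Since $\sum_it_i^2\le1$, the argument for \eqref{eq:mv} gives $\norm{v'}^2\le\mathcal E$. Apply \eqref{eq:hardy} to $v$ and the second bound of \eqref{eq:radial} to $m$. We obtain
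\begin{align*}
\Var_\mu(f)^{1/2}&\le(1+\veps)^2R\,\Big[\Big(\norm{v/s}+\frac2N\norm{v'}\Big)^2+\frac{\norm{m'}^2}N\Big]^{1/2}\\
&\le(1+\veps)^2R\,\Big(\sqrt A+\frac2N\Big)\sqrt{\mathcal E},
\end{align*}
which is \eqref{eq:classical}.

Suppose that $\theta\ge2\bar\alpha+4$. Then $N\ge5\theta/6\ge5$ and $\theta-\bar\alpha-2\ge\theta/2$. Hence $(1+\veps)^4<4.4$ and
\[
\Big(\sqrt A+\frac2N\Big)^2\le\frac{16\,\bar\alpha}{N(\theta-\bar\alpha-2)}\le\frac{38.4\,\bar\alpha}{\theta^2},
\]
which proves the upper bound in \eqref{eq:order}.

For the lower bound, choose $i$ with $a=\alpha_i$ maximal and take $f=x_i^2$. Its energy is $4R^2\int t_i^2\,d\Dir$, and conditioning on $s$ shows that $\Var_\mu(f)\ge R^4\Var_{\Dir}(t_i^2)$. The numbers $p_k=(a+k)/(\theta+k)$ increase with $k$, and $\int t_i^k\,d\Dir=p_0\cdots p_{k-1}$. Therefore
\[
C_P(\mu)\ge\frac{R^2}4(p_2p_3-p_0p_1)\ge\frac{R^2}4\,p_2(p_3-p_0)=\frac{3R^2}{4}\,\frac{(a+2)(\theta-a)}{\theta(\theta+2)(\theta+3)} .
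\]
We conclude with $a+2\ge\bar\alpha$, $\theta-a\ge(\theta+3)/2$ and $\theta+2\le4\theta/3$.
\end{proof}

The classical inequality of \cite[Corollary 3.2]{Heredia} has constant $R^2/(\theta-1)$. Thus \eqref{eq:order} gains a factor of order $\theta/\bar\alpha$, which is $n$ when $\alpha=(1,\dots,1)$. If every $\alpha_i\ge1$, the order in \eqref{eq:order} also follows from the KLS theorem \cite{BKL}. For small parameters it is no longer given by the covariance matrix. Indeed, if $g(s)=e^{-s}$ and all the $\alpha_i$ equal $a\le1$, the covariance is $a$ times the identity, whereas $C_P(\mu)\ge1/4$ as soon as $na\ge6$.

We finish the section with three examples.

\begin{example}[Gamma Liouville distribution]
Let $g(s)=s^\tau e^{-s}$ on $\Rp$, with $\tau>-\theta$, and let $w_S(s)=s$. Then $\mu_S$ is a Gamma law and $C_S=1$. For $\lambda>0$, let $\gamma$ be the positive root of $\gamma(\gamma+\theta+\tau-1)=\lambda$. Integration by parts gives, for compactly supported $\varphi$,
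\[
\int\Big(s\varphi'^2+\frac\lambda s\varphi^2\Big)d\mu_S=\gamma\int\varphi^2\,d\mu_S+\int s\Big(\varphi'-\frac\gamma s\varphi\Big)^2d\mu_S .
\]
Using cut-off functions whose derivatives are $O(1/s)$, we extend this to every $\varphi\in L^2(\mu_S)$ of finite energy. The function $s^\gamma$ has finite energy, because $2\gamma+\theta+\tau-1>0$. Hence $\Lambda(\lambda)=\gamma$, and Theorem \ref{thm:main}(iv) gives
\[
C_P(\mu,\diag(x))=\max\bigg(1,\ \frac{\theta+\tau-1+\sqrt{(\theta+\tau-1)^2+4\theta}}{2\theta}\bigg).
\]
For every $\tau>0$ this is strictly smaller than the constant $1+\tau/\theta$ provided by \eqref{eq:heredia}. When the numbers $2\alpha_i-1$ are positive integers, the substitution $x_i=y_i^2$ turns it into a case of \cite[Theorem 1.4]{LLLS}.
\end{example}

\begin{example}[Dirichlet and inverted Dirichlet distributions]
Let $g(s)=(1-s)^{b-1}$ on $(0,1)$, with $b>0$, and let $w_S(s)=s(1-s)$. Then $C_S=1/(\theta+b)$, but $K=\infty$ for $b\le1$. This includes the uniform measure on the solid simplex. Inequality \eqref{eq:heredia} is then empty, while Theorem \ref{thm:main}(iii) gives a finite constant for all coordinate weights with $M<\infty$. For $w_i=r$ its value is known to be $1/b$ \cite{FMW}.

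For the heavy-tailed profile $g(s)=(1+s)^{-\theta-b}$ on $\Rp$, the constant $C_S$ is finite for $w_S=s^2$ \cite[Example 3.2]{Heredia}. Here $K=1$ and $\Lambda(\lambda)=\lambda$. So \eqref{eq:explicit} applies, and $\max(C_S,M)\le C_P(\mu,W)\le\max(C_S,2M)$ whenever $M<\infty$.
\end{example}

\begin{example}[The simplex]
Let $\alpha=(1,\dots,1)$ and $n\ge3$, so that $\Dir$ is uniform on the regular simplex $\Delta$. In the hyperplane of $\Delta$, its covariance is $1/(n(n+1))$ times the identity. The classical Poincar\'e constant $P_n$ of the isotropic simplex with $n$ vertices is therefore $n(n+1)$ times that of $\Delta$. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. We claim that
\begin{equation}\label{eq:simplex}
\frac{n(n+1)}{j_{(n-1)/2}^2}\le P_n\le\frac{4\,n(n+1)}{j_{n-2}^2}<4,\qquad\text{and}\qquad4-P_n\asymp n^{-2/3}.
\end{equation}

Recall that the density proportional to $\varrho^{d-1}$ on $(0,1)$ has Poincar\'e constant $1/j_{d/2}^2$, the inverse of the first nonzero radial Neumann eigenvalue of the unit ball of $\R^d$. Take $w_i=1$. Under $\beta_i$ the variable $1-r$ has this law with $d=n-1$, so $C_i=1/j_{(n-1)/2}^2$. Under $\beta_i^-$ the variable $\varrho=\sqrt{1-r}$ has this law with $d=2n-4$, and the weight $1-r$ becomes the constant $1/4$. Thus $D_i=4/j_{n-2}^2$.

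The lower bound in \eqref{eq:simplex} follows by testing functions of $t_1$. For the upper bound, extend a function on $\Delta$ so that it is constant in the normal direction, and apply \eqref{eq:tensor1}. By \cite{QW},
\[
\nu+c_0\nu^{1/3}<j_\nu<\nu+c_0\nu^{1/3}+2\nu^{-1/3},\qquad c_0=1.855\ldots
\]
Together with $j_1>3.8$ and $j_2>5.1$, this gives $j_{n-2}>n+\frac12$, hence $P_n<4$. It also shows that both bounds on $P_n$ differ from $4$ by a quantity of exact order $n^{-2/3}$.

The limit $4$ is the Poincar\'e constant of the exponential distribution. That $P_n$ is bounded was proved in \cite{BW}.
\end{example}

\section{Measures with a Dirichlet copula and application to Global Sensitivity Analysis}\label{sec:copula}

Because the weights in Proposition \ref{prop:simplex} are arbitrary, the result survives monotone changes of the individual coordinates. It is thus a property of the copula. The transfer is made by the Nataf transformation, as in \cite[Section 5]{Heredia}.

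Let $d=n-1$. We say that a probability measure $\nu$ on $\R^d$ has a \emph{Dirichlet copula} if it has the same copula as $(t_1,\dots,t_d)$ under $\Dir$, for some $\alpha\in\Rp^{n}$.

\begin{prop}\label{prop:copula}
Let $\nu$ have a Dirichlet copula, and suppose that each marginal $\nu_i$ has a continuous positive density on an open interval. For all weights $\omega_i$ with $C_P(\nu_i,\omega_i)<\infty$,
\[
\Var_\nu(f)\le2\sum_{i=1}^dC_P(\nu_i,\omega_i)\int\omega_i(x_i)\,(\partial_if)^2\,d\nu .
\]
In particular, $\max_iC_P(\nu_i)\le C_P(\nu)\le2\max_iC_P(\nu_i)$.
\end{prop}

\begin{proof}
Let $T_i$ be the increasing $C^1$ diffeomorphism that sends $\beta_i$ to $\nu_i$. Then $\nu$ is the law of $(T_1(t_1),\dots,T_d(t_d))$. For $i\le d$ put $w_i=(\omega_i\circ T_i)/(T_i')^2$, so that $C_P(\beta_i,w_i)=C_P(\nu_i,\omega_i)$ by a change of variable. Put $w_n=r(1-r)$. Now apply \eqref{eq:tensor2} with $c=0$ to $F(t)=f(T_1(t_1),\dots,T_d(t_d))$, which does not depend on $t_n$. The lower bound on $C_P(\nu)$ comes from functions of one coordinate.
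\end{proof}

Consider a smooth model $f(X)$ with finite nonzero variance. Suppose that a block of inputs $X_B=(X_i)_{i\in B}$ is independent of the remaining inputs $X_{-B}$ and has a law as in Proposition \ref{prop:copula}. Applying the proposition conditionally on $X_{-B}$ bounds the total Sobol index of the block:
\[
S_B^{\mathrm{tot}}=\frac{\E\big[\Var(f(X)\mid X_{-B})\big]}{\Var(f(X))}\le\frac2{\Var(f(X))}\sum_{i\in B}C_P(\nu_i,\omega_i)\,\E\big[\omega_i(X_i)\,(\partial_if(X))^2\big].
\]
The weights designed in \cite{HJR} for independent inputs can therefore be used for such a block, one coordinate at a time. No multidimensional Poincar\'e constant has to be computed.

\appendix
\section{One-dimensional estimates for Beta distributions}

We bound the constants $D_i$ by the test function criterion of Chen and Wang \cite{CW}, which also follows from the intertwining relations of \cite{BJ}. In the notation of Lemma \ref{lem:dual}, it states that $C_P(\nu,\omega)\le C$ whenever some smooth $U>0$ satisfies
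\begin{equation}\label{eq:criterion}
-(\delta_\nu U)'\ge\frac{U}{C\,\omega}.
\end{equation}
Indeed, for smooth compactly supported $Y$, integration by parts gives
\[
\int(\delta_\nu Y)^2\,d\nu=-\int\frac{(\delta_\nu U)'}{U}\,Y^2\,d\nu+\int U^2\big((Y/U)'\big)^2\,d\nu\ge\frac1C\int\frac{Y^2}\omega\,d\nu ,
\]
and Lemma \ref{lem:dual} applies.

\begin{lemma}\label{lem:appendix}
Assume that $\theta-\alpha_i>1$.
\begin{enumerate}
\item[(a)] If $w_i(r)=r$, then $D_i\le1/(\theta-1)$.
\item[(b)] If $w_i(r)=r^2$, then $D_i\le\Phi(\alpha_i)$, with $\Phi$ as in \eqref{eq:quadratic}.
\item[(c)] If $w_i(r)=1$ and $\theta>\bar\alpha+2$, then $D_i\le A$, with $A$ as in \eqref{eq:A}.
\end{enumerate}
\end{lemma}

\begin{proof}
We check \eqref{eq:criterion} for $\nu=\beta_i^-$ and $\omega=(1-r)w_i$. Write $a=\alpha_i$ and $N=\theta-1$.

For $U=r^\eta(1-r)$ we have $U/\omega=r^\eta/w_i$ and $\delta_\nu U=(\eta+a-1)r^{\eta-1}-(\eta+\theta-2)r^\eta$. Hence
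\[
-(\delta_\nu U)'=r^\eta\Big(\frac{(1-\eta)(\eta+a-1)}{r^2}+\frac{\eta(\eta+\theta-2)}r\Big).
\]
The choice $\eta=1$ proves (a). For (b), take $\eta=\max(0,1-a/2)$. The first numerator is then $1/\Phi(a)$, and the second is nonnegative because $\theta>a+1$.

For (c), take $U=r(1-r)^{1-\kappa}$ with $\kappa=N/(\bar\alpha+1)\in(1,N)$. Then $U/\omega=r(1-r)^{-\kappa}$ and $\delta_\nu U=(1-r)^{-\kappa}(a-(N-\kappa)r)$. Since $\kappa(a+1)\le N$,
\[
-(\delta_\nu U)'=\frac{N-\kappa(a+1)+(\kappa-1)(N-\kappa)\,r}{(1-r)^{\kappa+1}}\ge(\kappa-1)(N-\kappa)\,\frac U\omega ,
\]
and $(\kappa-1)(N-\kappa)=1/A$.
\end{proof}

\end{document}
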